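# Order-optimal use of an untrusted noise covariance in Gaussian linear inverse problems on source sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whitening with an approximate noise covariance can greatly improve a reconstruction, and it can also ruin it. We determine how such an approximation should be used, for Gaussian noise, Hilbert norm error and ellipsoidal source sets. The operator and the approximate covariance are arbitrary matrices. The covariance error has a given convex shape and an unknown size.

For a known source set, one estimator attains the optimal trade-off between accuracy under the approximate covariance and safety under a wrong one, up to absolute constants and for all sizes of the error at once. For a finite nested scale of source sets we characterize the attainable 95% error bounds, up to the square root of an iterated logarithm. In particular, a method which adapts to smoothness and is safe for all covariances with similar block traces cannot improve on the trace-only rates, even if the covariance it is given is exact.

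**AMS-Classification:** Primary 62G05; Secondary 62C20, 62G35, 65J20

**Keywords:** Whitening, Misspecified Covariance, Balancing Principle, Optimal Rates

## 1 Introduction

We consider the recovery of an element $x$ of a Euclidean space from measurements
$$y=Bx+\xi\in\mathbb R^m. \tag{1}$$
Typically $B$ is a discretized compact operator. No constant below depends on the dimensions. Unless stated otherwise, $\xi$ is centered Gaussian with covariance $K$. Smoothness is described by a *source set* $X=\{\Phi v:\|v\|\le1\}$. The classical choice is $\Phi=\varrho\,\varphi(B^*B)$, but we allow any matrix $\Phi$. For an estimator $\hat x$ and a set $\mathcal K$ of covariances we write
$$\mathcal E(\hat x;X,\mathcal K)=\sup_{x\in X,\ K\in\mathcal K}\big(\mathbb E_{x,K}\|\hat x(y)-x\|^2\big)^{1/2},$$
and omit the braces around one-point sets.

In applications one has only an approximation $\widetilde K$ of $K$. It is commonly inserted into the whitened Tikhonov equation
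$$\alpha x+B^*\widetilde K^{-1}Bx=B^*\widetilde K^{-1}y, \tag{2}$$
which can fail badly when $\widetilde K$ is inaccurate [PP02]. Bauer and Pereverzev [BP05] therefore split the data space by orthogonal projections $Q_0,\dots,Q_M$ and keep only the traces $\delta_n^2=\operatorname{tr}(Q_n\widetilde KQ_n)$. Their multi-parameter scheme adapts to unknown smoothness whenever $K$ has *similar traces*,
$$d_0^2\delta_n^2\le\operatorname{tr}(Q_nKQ_n)\le d_1^2\delta_n^2,\qquad n=0,\dots,M. \tag{3}$$
This discards most of the information in $\widetilde K$, and leaves open whether that sacrifice is necessary. Their experiments also suggest, without proof, that the distance between the two solutions reveals a harmful $\widetilde K$.

To measure the quality of $\widetilde K$, fix a nonempty compact convex set $\mathcal D$ of positive semidefinite matrices and put
$$\mathcal K_\varepsilon=\{K\succeq0:\ K\preceq2\widetilde K+\varepsilon^2D\ \text{ for some }D\in\mathcal D\},\qquad\varepsilon\ge0. \tag{4}$$
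The shape $\mathcal D$ is known and the size $\varepsilon$ is not. The factor 2 is a tolerance like $d_1$ in (3). Our lower bounds use it, and any factor larger than 1 would do with other constants.

We prove the following.

- **Known source set** (Theorem 2.3). Among the estimators that are order-optimal for $K=\widetilde K$, one is best up to constants on every $\mathcal K_\varepsilon$ simultaneously. Its error is given by a convex program. It exceeds the minimax error $R_\varepsilon$ on $\mathcal K_\varepsilon$ by a factor of order at most $(1+\ln(R_\varepsilon/R_0))^{1/2}$, where we assume $R_0>0$. This factor can occur.
- **Unknown smoothness** (Theorem 2.4). On a finite nested scale, two profiles govern what is attainable: the error when $\widetilde K$ is exact, and the size of the reconstruction from pure noise when it is not. One inequality decides whether they are compatible at confidence 95%, up to a $\sqrt{\log\log}$ factor.
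- **Similar traces** (Corollary 2.5). Under (3) with $d_0\le1<d_1$, the gain from whitening can be made safe for a known source set. It cannot be combined with safe adaptation to smoother solutions.
- **The difference of two solutions** (Theorem 2.7). It gives an a posteriori error bound for linear solutions. With a suitable reference solution it is an order-optimal test for harmful covariance errors.

Trading efficiency in a model against safety outside it goes back to [HL52], [EM71] and [Bic84]; see [AKS25] for a recent treatment of a scalar parameter. The cost of adaptation for linear functionals with known noise is determined in [CL05]. For one given set of covariances, near-optimal linear estimators are constructed in [JN18]. For ellipsoids and known noise, near-optimality holds with an absolute constant [PWX24]. Adaptation to smoothness under known noise is studied in [LW23], and rules without a noise level in [BR08] and [Jah22]. To our knowledge the trade-off created by a covariance error of unknown size has not been determined before.

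Our upper bounds combine Lepskii's principle [Lep90] with limited translation [EM71]. The lower bounds use the change of measure of [BL96] and, like [Bak84], noise that imitates a signal. The main step is to extract this noise from the dual of the program that gives the upper bound, so that the two bounds match for every operator.

## 2 Safeguarded whitening scheme

For a matrix $L$ and $\varepsilon,t\ge0$ let
$$F_{\varepsilon,t}(L)=\|(I-LB)\Phi\|^2+\max_{D\in\mathcal D}\operatorname{tr}\big(L(\widetilde K+\varepsilon^2D)L^*\big)+t\,\|L\widetilde KL^*\|,$$
$$R(\varepsilon,t)=\inf_LF_{\varepsilon,t}(L)^{1/2}. \tag{5}$$
Matrix norms are operator norms. We write $R_X$ when the source set varies. The function $R$ is nondecreasing in both arguments and bounded by $\|\Phi\|$. Since $\|L\widetilde KL^*\|\le\operatorname{tr}(L\widetilde KL^*)$, for $s\ge0$ and $\lambda\ge1$ we have
$$R(\varepsilon,t+s)\le\sqrt{1+s}\,R(\varepsilon,t),\quad R(\varepsilon,\lambda t)\le\sqrt\lambda\,R(\varepsilon,t),\quad R(\lambda\varepsilon,t+\ln\lambda)\le\lambda R(\varepsilon,t). \tag{6}$$

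The value $F_{\varepsilon,t}(L)$ depends only on the restriction of $L$ to the sum of the ranges of $B\Phi$, $\widetilde K$ and, if $\varepsilon>0$, all $D\in\mathcal D$. It is coercive in this restriction, so the infimum is attained. Intersecting nested compact sublevel sets gives the following.

**(A)** If $R(\varepsilon,t)\le s$ for all $\varepsilon$ in an interval, then one $L$ satisfies $F_{\varepsilon,t}(L)\le s^2$ on the whole interval.

Now let $v,\eta,w$ be independent centered Gaussian vectors with covariances $V$, $\widetilde K+\varepsilon^2D$ and $S$, where $\operatorname{tr}V\le1$, $D\in\mathcal D$ and $\operatorname{tr}S\le t$. Put $z=B\Phi v-\eta-\widetilde K^{1/2}w$. Then
$$F_{\varepsilon,t}(L)=\max_{V,D,S}\mathbb E\|\Phi v-Lz\|^2 .$$
This expectation is convex in $L$ and affine in $(V,D,S)$, which ranges over a compact convex set. The minimax theorem [Sio58] and the linearity of Gaussian conditional expectations give
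$$R(\varepsilon,t)^2=\max_{V,D,S}\mathbb E\big\|\Phi v-\mathbb E[\Phi v\mid z]\big\|^2. \tag{7}$$

We collect three standard Gaussian estimates.

**Lemma 2.1**
*Let $Z$ be a Gaussian vector and $s>0$.*

*(a) If $\mathbb E\|Z\|^2\le s^2$ and $\|\operatorname{Cov}Z\|\le s^2/q$ with $q\ge1$, then for $u\ge0$*
$$\mathbb P\{\|Z\|>(1+u)s\}\le e^{-qu^2/2},\qquad\big(\mathbb E(\|Z\|-(1+u)s)_+^2\big)^{1/2}\le\sqrt2\,s\,e^{-qu^2/4}.$$

*(b) If $\operatorname{tr}\operatorname{Cov}Z\ge s^2$, then $\mathbb P\{\|Z\|\le s/20\}\le0.083$.*

*(c) For $\lambda\ge2$, $\mathbb P\{\|\mathbb EZ\|>\lambda\|Z\|\}\le1/\lambda$.*

*Proof.* (a) A $\sigma$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $h$ with probability at most $e^{-h^2/2\sigma^2}$ [BLM13, Th. 5.6]. This is the first bound, and integrating it gives the second.

(b) Let $p_i$ be the eigenvalues of $\operatorname{Cov}Z$. Then
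$$\mathbb Ee^{-\kappa\|Z\|^2}\le\prod_i(1+2\kappa p_i)^{-1/2}\le(2\kappa s^2)^{-1/2}.$$
Markov's inequality with $\kappa=200/s^2$ gives the bound $\sqrt e/20$.

(c) Let $h=\|\mathbb EZ\|>0$ and project $Z$ onto the direction of its mean. At distance at least $a$ from its mean, a normal density is at most $(2\pi e)^{-1/2}/a$, whatever the variance. Hence $[-h/\lambda,h/\lambda]$ has probability at most $2(2\pi e)^{-1/2}/(\lambda-1)\le1/\lambda$. ∎

**Remark**
The minimax error for the known covariance $\widetilde K$ is of order $R(0,0)$ (cf. [PWX24]):
$$R(0,0)/110\le\inf_{\hat x}\mathcal E(\hat x;X,\widetilde K)\le R(0,0). \tag{8}$$
The upper bound is clear. For the lower bound take the maximizer in (7) and the prior $x=\Phi v/5$. This divides the bias term of every linear estimator by 25, so the posterior covariance has trace at least $R(0,0)^2/25$. Apply Lemma 2.1(b) conditionally on $y$, and note that $\mathbb P\{x\notin X\}\le0.04$. With probability at least $0.87$ we get $x\in X$ and $\|\hat x-x\|\ge R(0,0)/100$.

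The next lemma is the source of our lower bounds. Pure noise with a wrong covariance can imitate a signal of size $R(\varepsilon,t)$ observed under $\widetilde K$.

**Lemma 2.2**
*Let $\varepsilon,t\ge0$ and $0<\theta\le1$. There are $D\in\mathcal D$ and a covariance $K$ with*
$$\widetilde K\preceq K\preceq\widetilde K+\theta^2(\widetilde K+\varepsilon^2D),$$
*so that $K\in\mathcal K_\varepsilon$, with the following property. On some probability space there are $Y\sim N(0,K)$, a random vector $x'$ and an event $\Omega$ with $\mathbb P(\Omega)>0.8$, such that $x'\in X$ and $\|x'\|\ge\theta R(\varepsilon,t)/100$ on $\Omega$. Moreover, for every Borel set $E$,*
$$\mathbb P\big(\Omega\cap\{(x',Y)\in E\}\big)\le\Big(e^t\sup_{x\in X}\mathbb P_{x,\widetilde K}\{(x,y)\in E\}\Big)^{1/2}. \tag{9}$$

*Proof.* Take a maximizer in (7). Subtract from $v,\eta,w$ their conditional expectations given $z$, and call the residuals $v_1,\eta_1,w_1$. They are centered and jointly Gaussian, and their covariances are at most those of $v,\eta,w$. The residual of $z$ itself vanishes. Therefore
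$$B\Phi v_1=\eta_1+\widetilde K^{1/2}w_1,\qquad\mathbb E\|\Phi v_1\|^2=R(\varepsilon,t)^2.$$
Let $\Omega$ be the event that $\|v_1\|\le5$, $\|w_1\|^2\le25t$ and $\|\Phi v_1\|\ge R(\varepsilon,t)/20$. By Markov's inequality and Lemma 2.1(b), $\mathbb P(\Omega)\ge1-0.08-0.083>0.8$.

Put $(x',\eta',w')=\frac\theta5(\Phi v_1,\eta_1,w_1)$. With an independent standard Gaussian vector $g$ let
$$Y=\eta'+\widetilde K^{1/2}g=Bx'+\widetilde K^{1/2}(g-w').$$
The first expression shows that $Y\sim N(0,K)$ with $K=\widetilde K+\operatorname{Cov}\eta'$.

Now condition on the residuals and use the second expression. On $\Omega$ we have $x'\in X$ and $\|w'\|^2\le t$. The density of $N(-w',I)$ with respect to $N(0,I)$ has second moment $e^{\|w'\|^2}$. The Cauchy–Schwarz inequality gives (9). ∎

Let $0<s\le\rho$, $t=\ln(\rho/s)$, and let $K$ be given by the lemma. Then every estimator satisfies
$$\mathcal E(\hat x;X,\widetilde K)\le s\ \text{ and }\ \mathcal E(\hat x;0,K)\le\rho\quad\Longrightarrow\quad\theta R\big(\varepsilon,\ln(\rho/s)\big)\le400\rho. \tag{10}$$
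Indeed, otherwise $\|x'\|>4\rho$ on $\Omega$, so that $\|\hat x(Y)\|>2\rho$ or $\|\hat x(Y)-x'\|>2\rho$ there. The first event has probability at most $1/4$. By (9), the part of $\Omega$ on which the second occurs has probability at most $(e^ts^2/4\rho^2)^{1/2}\le1/2$. This contradicts $\mathbb P(\Omega)>0.8$.

We now describe the scheme. It is specified by matrices $L_0,\dots,L_J$ and radii $\tau_0,\dots,\tau_J$. Start from any estimate $z_{-1}$, for example the solution of (2), and put
$$z_j=\text{projection of }z_{j-1}\text{ onto }\{z:\|z-L_jy\|\le\tau_j\},\qquad\hat x=z_J. \tag{11}$$
Thus the current solution is changed only if it is too far from a more cautious one.

Let $\Delta_j=(\|L_jy-x\|-\tau_j)_+$ be the distance from $x$ to the $j$-th ball. Projections are nonexpansive, so $\|z_j-x\|\le\|z_{j-1}-x\|+\Delta_j$. Also $\|z_j-x\|\le2\tau_j+\Delta_j$. Hence, for every $j$,
$$\|\hat x-x\|\le2\tau_j+\sum_{i=j}^J\Delta_i. \tag{12}$$

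### 2.1 Known source set

**Theorem 2.3**
*Let $r>0$, $r\ge R(0,0)$, and define*
$$t(\varepsilon)=\ln\max\{1,R(\varepsilon,0)/r\},\qquad\psi(\varepsilon)=\max\{r,\ R(\varepsilon,t(\varepsilon))\}.$$

*(a) There is one estimator of the form (11) such that*
$$\mathcal E(\hat x;X,\mathcal K_\varepsilon)\le45\,\psi(\varepsilon)\qquad\text{for all }\varepsilon\ge0 .$$
*In particular $\mathcal E(\hat x;X,\widetilde K)\le45r$.*

*(b) Every estimator $\check x$ with $\mathcal E(\check x;X,\widetilde K)\le\Lambda r$, where $\Lambda\ge1$, satisfies*
$$\max\{\Lambda r,\ \mathcal E(\check x;0,\mathcal K_\varepsilon)\}\ge\frac{\psi(\varepsilon)}{400\sqrt{7+\ln\Lambda}}\qquad\text{for all }\varepsilon\ge0 .$$

*(c) Let $\xi=\xi_0+\eta$, where $\xi_0$ is centered Gaussian with covariance in $\mathcal K_0$, and $\eta$ is any random vector with $\mathbb E\eta\eta^*\preceq\varepsilon^2D$ for some $D\in\mathcal D$. Then the estimator from (a) satisfies $\mathbb E\|\hat x-x\|\le48\,\psi(\varepsilon)$ on $X$.*

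*Proof.* (a) By (6), $t(\lambda\varepsilon)\le t(\varepsilon)+\ln\lambda$, and hence
$$\psi(\lambda\varepsilon)\le\lambda\psi(\varepsilon),\qquad\lambda\ge1. \tag{13}$$
Put $\rho_j=2^jr$ and $I_j=\{\varepsilon:\psi(\varepsilon)\le\rho_j\}$. These are intervals containing $0$. Since $\psi$ is bounded, $I_J=[0,\infty)$ for some $J$.

We claim that $R(\varepsilon,j)^2\le3\rho_j^2$ for $\varepsilon\in I_j$. If $R(\varepsilon,0)\le\rho_j/\sqrt{1+j}$, this follows from the first inequality in (6). Otherwise
$$t(\varepsilon)\ge j\ln2-\tfrac12\ln(1+j)\ge j/3,$$
and it follows from the second. By (A) there is $L_j$ with
$$F_{\varepsilon,j}(L_j)\le3\rho_j^2\qquad\text{for all }\varepsilon\in I_j.$$
We use these matrices and $\tau_j=11\rho_j$.

Fix $\varepsilon$, $x\in X$ and $K\in\mathcal K_\varepsilon$. Let $j$ be minimal with $\varepsilon\in I_j$, so that $\rho_j\le2\psi(\varepsilon)$. For $i=j+k\le J$, (13) gives $2^k\varepsilon\in I_i$. Therefore
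$$(1+i)\|L_i\widetilde KL_i^*\|+4^k\varepsilon^2\max_{D\in\mathcal D}\operatorname{tr}(L_iDL_i^*)\le F_{2^k\varepsilon,i}(L_i)\le3\rho_i^2. \tag{14}$$
In view of (4) it follows that
$$\mathbb E\|L_iy-x\|^2\le6\rho_i^2,\qquad\|L_iKL_i^*\|\le\frac{6\rho_i^2}{1+k}.$$
Apply Lemma 2.1(a) with $u=3$ and $q=1+k$. Since $4\sqrt6<10$,
$$\sum_{i\ge j}\big(\mathbb E(\|L_iy-x\|-10\rho_i)_+^2\big)^{1/2}\le\sqrt{12}\,\rho_j\sum_{k\ge0}2^ke^{-9(1+k)/4}\le\frac{\rho_j}2. \tag{15}$$
By (12) the root mean square error is at most $22.5\rho_j\le45\psi(\varepsilon)$.

(b) Let $\rho$ be the maximum on the left, which we may assume finite. By (10) with $\theta=1$ and $s=\Lambda r$,
$$R\big(\varepsilon,\ln(\rho/\Lambda r)\big)\le400\rho .$$
In particular $R(\varepsilon,0)\le400\rho$, so $t(\varepsilon)\le\ln(\rho/\Lambda r)+\ln(400\Lambda)$. The claim follows from the first inequality in (6) and $\ln400<6$.

(c) With $j$ as above,
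$$\Delta_i\le(\|L_i(Bx+\xi_0)-x\|-10\rho_i)_++(\|L_i\eta\|-\rho_i)_+ .$$
The first terms obey (15). The second term is at most $\|L_i\eta\|^2/4\rho_i$, whose mean is at most $\frac342^{-k}\rho_j$ by (14). So (12) gives $\mathbb E\|\hat x-x\|\le24\rho_j$. ∎

**Remark**
Take $r=R(0,0)>0$. By (8), every estimator has $\mathcal E(\check x;X,\mathcal K_\varepsilon)\ge r/110$. Hence every $\check x$ as in (b) satisfies
$$\mathcal E(\hat x;X,\mathcal K_\varepsilon)\le C(\Lambda)\,\mathcal E(\check x;X,\mathcal K_\varepsilon)\qquad\text{for all }\varepsilon\ge0 .$$
This holds even if $\check x$ was designed for one particular $\varepsilon$.

The minimax error on $\mathcal K_\varepsilon$ lies between $R(\varepsilon,0)/400$ and $\sqrt2R(\varepsilon,0)$, by (10) and (5). By (6), $\psi(\varepsilon)\le\sqrt{1+t(\varepsilon)}\,R(\varepsilon,0)$. The logarithm disappears if a minimizer $L$ of $F_{\varepsilon,0}$ has $\operatorname{tr}(L\widetilde KL^*)\ge t(\varepsilon)\|L\widetilde KL^*\|$.

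Part (c) allows biased and heavy-tailed perturbations, such as aliasing, which may depend on $\xi_0$.

### 2.2 Unknown smoothness

Let $X_1\subset\dots\subset X_N$ be source sets. The classes $X_\ell\times\mathcal K_\varepsilon$ are not nested. We call $s$ a *95% bound* for an estimator on a class if $\mathbb P_{x,K}\{\|\hat x-x\|>s\}\le0.05$ throughout that class.

**Theorem 2.4**
*Let $a(\ell)$ and $b(\varepsilon)$ be nondecreasing with values in $(0,\infty]$. Put $\rho(\ell,\varepsilon)=\max\{a(\ell),b(\varepsilon)\}$ and assume $r=\rho(1,0)<\infty$.*

*(a) Suppose one estimator has the 95% bounds $a(\ell)$ on $X_\ell\times\{\widetilde K\}$ and $b(\varepsilon)$ on $\{0\}\times\mathcal K_\varepsilon$, for all $\ell$ and $\varepsilon$. Then $R_{X_\ell}(\varepsilon,0)\le200\,\rho(\ell,\varepsilon)$ for all $\ell$ and $\varepsilon$.*

*(b) Suppose $R_{X_\ell}(\varepsilon,0)\le\rho(\ell,\varepsilon)$ for all $\ell$ and $\varepsilon$. Then one estimator of the form (11) has on every $X_\ell\times\mathcal K_\varepsilon$ the 95% bound*
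$$C\rho\sqrt{\ln(2+\ln(\rho/r))},\qquad\rho=\rho(\ell,\varepsilon).$$
*With other radii, its root mean square error is at most $C\rho\sqrt{1+\ln(\rho/r)}$. The constant $C$ is absolute.*

*Proof.* (a) Use Lemma 2.2 with $X=X_\ell$, $t=0$ and $\theta=1$. With probability at least $0.8-\sqrt{0.05}-0.05>0$, the event $\Omega$ occurs together with $\|\hat x(Y)-x'\|\le a(\ell)$ and $\|\hat x(Y)\|\le b(\varepsilon)$. Thus $R_{X_\ell}(\varepsilon,0)/100\le a(\ell)+b(\varepsilon)$.

(b) Let $\rho_j=2^jr$. Choose $J$ so that $X_N$ lies in the ball of radius $\rho_J$, and put $L_J=0$. For $j<J$ the set $\{(\ell,\varepsilon):\rho(\ell,\varepsilon)\le\rho_j\}$ is a rectangle $\{1,\dots,\ell_j\}\times I_j$. By (A), applied to $X_{\ell_j}$, there is $L_j$ with
$$\mathbb E\|L_jy-x\|^2\le2\rho_j^2$$
on all classes indexed by this rectangle. For $j=J$ this holds on all classes. Put $\tau_j=2\rho_j(1+u_j)$.

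Given $(\ell,\varepsilon)$, let $j$ be the first index with $\rho_j\ge\rho(\ell,\varepsilon)$, or $J$ if there is none up to $J$. Then $\rho_j\le2\rho(\ell,\varepsilon)$, and Lemma 2.1(a) with $q=1$ applies to $L_iy-x$ for all $i\ge j$.

For $u_i^2=2\ln(40(i+1)^2)$, all $\Delta_i$ with $i\ge j$ vanish with probability at least $1-\pi^2/240>0.95$. For $u_i^2=9(i+1)$ we get $\sum_{i\ge j}(\mathbb E\Delta_i^2)^{1/2}\le r$. In both cases (12) gives the claim. ∎

**Remark**
Take any estimator with positive nondecreasing 95% bounds $e(\ell,\varepsilon)$ on $X_\ell\times\mathcal K_\varepsilon$, where $e(1,0)<\infty$. Apply (a) with $a(\ell)=e(\ell,0)$ and $b(\varepsilon)=e(1,\varepsilon)$, and then (b) with $200a$ and $200b$. Since $\max\{a,b\}\le e$, a scheme (11) matches the whole error surface, up to a constant and the iterated logarithm. In this sense the only real choice is a monotone path in the $(\ell,\varepsilon)$-plane, along which trust in the smoothness and in the covariance is given up.

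**Remark**
The iterated logarithm in (b) cannot be removed. Let $B=I$, $\widetilde K=\operatorname{diag}(4^j)_{j\le m}$ and $\mathcal D=\{0\}$. Let $X_\ell$ be the ball of radius $4^m$ in the first $\ell$ coordinates. The hypothesis of (b) holds with $a(\ell)=2^{\ell+1}$ and $b\equiv4$.

Put $h^2=\frac12\ln m$. The uniform mixture of $N(h2^je_j,\widetilde K)$ over $j>m/2$ has $\chi^2$-distance at most $2e^{h^2}/m\to0$ from $N(0,\widetilde K)$. So for large $m$, a 95% bound $2^{m/4}$ on $X_1$ forces a bound of at least $h2^j-2^{m/4}$ on some $X_j$ with $j>m/2$.

### 2.3 Similar traces

Let $\mathcal T$ be the class (3), where $\sum_nQ_n=I$ and $d_0\le1<d_1$. From now on, in this subsection and in Section 3,
$$\mathcal D=\{D\succeq0:\operatorname{tr}(Q_nDQ_n)\le\delta_n^2\text{ for all }n\}.$$
The *trace-only error* $T(X)$ is defined by
$$T(X)^2=\min_L\Big\{\|(I-LB)\Phi\|^2+\max_{D\in\mathcal D}\operatorname{tr}(LDL^*)\Big\}.$$
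It depends on $\widetilde K$ only through the $\delta_n$, and the minimizer has error at most $d_1T(X)$ on $\mathcal T$. Since $\widetilde K\in\mathcal D$,
$$R_X(0,0)\le T(X)\le R_X(1,0)\le\sqrt2\,T(X).$$

**Corollary 2.5**
*There are $c,C>0$, depending only on $d_1$, such that the following holds for all $B$, $\widetilde K$ and $X$.*

*(a) If $r=R_X(0,0)>0$, there is an estimator with $\mathcal E(\hat x;X,\widetilde K)\le45r$ and*
$$\mathcal E(\hat x;X,\mathcal T)\le45d_1\psi(1)\le C\,T(X)\sqrt{1+\ln(T(X)/r)} .$$
*Theorem 2.3(b) holds for $\varepsilon=1$ with $\mathcal T$ in place of $\mathcal K_1$ and $C$ in place of 400.*

*(b) Every estimator satisfies*
$$\max\{\mathcal E(\hat x;X,\widetilde K),\ \mathcal E(\hat x;0,\mathcal T)\}\ge c\,T(X),$$
*and the same is true for 95% bounds.*

*Proof.* We have $\mathcal T\subset\mathcal K_{d_1}$, so the upper bounds follow from Theorem 2.3(a), (13) and (6).

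Take $\varepsilon=1$ and $\theta^2=\min\{1,(d_1^2-1)/2\}$ in Lemma 2.2. The block traces of the resulting $K$ lie between $\delta_n^2$ and $(1+2\theta^2)\delta_n^2$, so $K\in\mathcal T$. The lower bounds now follow from (10) and from the proofs of Theorems 2.3(b) and 2.4(a), run with this $\theta$. ∎

Part (b) answers the question left open by [BP05]. Suppose a method is order-optimal over $\mathcal T$ on a smoother source set $X'$, where $T(X')/T(X)\to0$ as the noise decreases. Since $0\in X'$, its error on $X$ is at least $cT(X)$, *even when $K=\widetilde K$*. For such methods the information in $\widetilde K$ beyond its block traces cannot improve the order of the error on $X$.

We can also say how large the forfeited gain may be. Work in the singular bases, so that $B=\operatorname{diag}(\sigma_i)$ with $\sigma_1\ge\dots\ge\sigma_m>0$. As in [BP05], let $Q_n$ select the indices $m_n<i\le m_{n+1}$. Put
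$$v_k=\sum_{n:\,m_n<k}\delta_n^2/\sigma_{k_n}^2,\qquad k_n=\min\{k,m_{n+1}\}.$$
For $\xi\sim N(0,\widetilde K)$, let $S_k$ be the conditional covariance of the first $k$ coordinates of $B^{-1}\xi$ given the remaining ones.

**Proposition 2.6**
*Let $\widetilde K$ be positive definite and $\Gamma=\max_kv_k/\operatorname{tr}S_k$. Then*
$$\Gamma\le\sup_X\frac{T(X)^2}{R_X(0,0)^2}\le4\Gamma,$$
*where the supremum is over all $\Phi=\operatorname{diag}(\varphi_i)\ne0$ with $\varphi_1\ge\dots\ge\varphi_m\ge0$.*

*Proof.* Spectral cut-off after $k$ terms has variance at most $v_k$ for all $D\in\mathcal D$. Hence $\Gamma\ge1$ and $T(X)^2\le\varphi_{k+1}^2+v_k$, where $v_0=\varphi_{m+1}=0$. Taking the last $k$ with $v_k\le\varphi_k^2$, or $k=0$ if there is none, we get
$$T(X)^2\le2\max_k\min\{\varphi_k^2,v_k\}.$$
In (7) we may give $\Phi v$ the covariance $\lambda S_k$ on the first $k$ coordinates, with $\lambda=\varphi_k^2/\operatorname{tr}S_k$. This yields
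$$R_X(0,0)^2\ge\frac\lambda{1+\lambda}\operatorname{tr}S_k\ge\frac1{2\Gamma}\min\{\varphi_k^2,v_k\},$$
and the upper bound follows.

For the lower bound take $\Phi=\varrho P$, where $P$ projects onto the first $k$ coordinates. Linear regression on the remaining coordinates gives $R_X(0,0)^2\le\operatorname{tr}S_k$. The minimizer defining $T(X)$ has $\|(I-LB)P\|\le\sqrt{v_k}/\varrho$. Testing it with $D=\sum_{m_n<k}\delta_n^2e_{k_n}e_{k_n}^*$ gives $T(X)^2\ge(1-\sqrt{v_k}/\varrho)^2v_k$ for large $\varrho$. Let $\varrho\to\infty$. ∎

### 2.4 The difference of two solutions

We turn to the indicator suggested in [BP05]. Here $\mathcal D$ is again arbitrary.

**Theorem 2.7**
*(a) Let $L'$ and $L''$ be fixed matrices and $d=\|L'y-L''y\|$. For every $x$ and every $K$, with probability at least $0.95$,*
$$\max\{\|L'y-x\|,\|L''y-x\|\}\le\|L'Bx-x\|+5\sqrt{\operatorname{tr}(L''KL''^*)}+26\,d .$$

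*(b) Let $0<\beta\le0.05$, and let $\check x$ be any estimator with $\mathbb P_{x,\widetilde K}\{\|\check x-x\|>s\}\le\beta$ on $X$. Put $R=R(\varepsilon,\ln(1/\beta))$, with minimizer $L$. Raise an alarm if $\|\check x-Ly\|>s+3R$. On $X\times\{\widetilde K\}$ the alarm has probability at most $2\beta$. On $X\times\mathcal K_\varepsilon$,*
$$\big(\mathbb E\,\|\check x-x\|^2\mathbf 1_{\{\text{no alarm}\}}\big)^{1/2}\le s+5R .$$

*(c) In the setting of (b), take any test whose alarm probability on $X\times\{\widetilde K\}$ is at most $2\beta$. For $x=0$ and some $K\in\mathcal K_\varepsilon$, with probability at least $0.4$ there is no alarm although $\|\check x-x\|\ge R/200-s$.*

*Proof.* (a) By Lemma 2.1(c), $\|L'Bx-L''Bx\|\le25d$ with probability at least $0.96$. By Lemma 2.1(a), $\|L''\xi\|\le5\sqrt{\operatorname{tr}(L''KL''^*)}$ with probability at least $1-e^{-8}$. Now use
$$\|L''y-x\|\le\|L''\xi\|+\|L''Bx-L'Bx\|+\|L'Bx-x\|$$
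and $\|L'y-x\|\le\|L''y-x\|+d$.

(b) Under $\widetilde K$, Lemma 2.1(a) with $q=1+\ln(1/\beta)$ and $u=2$ gives $\mathbb P\{\|Ly-x\|>3R\}\le\beta$. This bounds the alarm probability. Without an alarm, $\|\check x-x\|\le s+3R+\|Ly-x\|$, and $\mathbb E\|Ly-x\|^2\le2R^2$ on $X\times\mathcal K_\varepsilon$.

(c) Apply Lemma 2.2 with $\theta=1$ and $t=\ln(1/(20\beta))$. By (6), $R(\varepsilon,t)\ge R/2$. Let $E$ be the set of $(x,y)$ for which there is an alarm or $\|\check x(y)-x\|>s$. The right side of (9) is at most $\sqrt{3/20}<0.4$. On the rest of $\Omega$ there is no alarm and $\|\check x(Y)\|\ge R/200-s$. ∎

In (a), let $L'y$ solve (2) and let $L''y$ be a multi-parameter Tikhonov solution, both with fixed parameters. The bound involves only the bias of the first, which does not depend on $K$, and the variance of the second, which is controlled by (3). Agreement of the two solutions takes care of the other two error terms.

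## 3 Examples

Two problems for which $R$ can be evaluated show that the effects above occur.

The first shows that both the logarithm and the nonlinearity in Theorem 2.3 are needed.

- $B=I$ on $\mathbb R^3$, with blocks $\{1\}$ and $\{2,3\}$.
- $\Phi=\operatorname{diag}(1/\gamma,0,0)$, where $\gamma>0$ is small.
- $\widetilde K$ is the covariance of $(g_1+\gamma g_3,\ \gamma g_1,\ g_2)$, with independent standard normal $g_i$.

If $(l_1,l_2,l_3)$ is the first row of $L$, the choice $D=e_2e_2^*$ gives
$$F_{\varepsilon,t}(L)\ge\gamma^{-2}(1-l_1)^2+\gamma^2l_1^2+(1+t)(l_1+\gamma l_2)^2+\varepsilon^2l_2^2 .$$
Together with the estimator $y_1-y_2/\gamma$, this shows $R(0,0)\asymp\gamma$. Since $1=(1-l_1)+(l_1+\gamma l_2)-\gamma l_2$, the Cauchy–Schwarz inequality and the estimator $y_1$ give
$$\big(2\gamma^2+(1+t)^{-1}\big)^{-1}\le R(1,t)^2\le(2+t)(1+\gamma^2).$$
So $T(X)\asymp1$, whereas $\psi(1)\asymp\sqrt{\ln(1/\gamma)}$ for $r=R(0,0)$.

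A linear estimator with error at most $1/4$ under $\widetilde K$ must have $|l_2|\ge1/(2\gamma)$. Its error is then at least $1/(2\gamma)$ for $K=(1+\gamma^2)\operatorname{diag}(1,1,0)$, which has exactly the block traces of $\widetilde K$.

The second problem is mildly ill-posed.

- $B=\operatorname{diag}(k^{-\nu})$ for $k\le m=2^{M+1}-1$, with blocks $\{2^n,\dots,2^{n+1}-1\}$.
- $\Phi=\operatorname{diag}(k^{-\mu})$ with $\mu>0$.
- $\widetilde K$ is the covariance of $\xi_k=\delta(k^{-\gamma}g_k+g_0)$, with $0<\gamma\le\nu$. All coefficients share the offset $\delta g_0$.

Let $\delta$ be small and $m$ sufficiently large depending on $\delta$. For $0\le\varepsilon\le1$ and $t=O(\ln(1/\delta))$ we claim
$$R(\varepsilon,t)\asymp\delta^{\frac\mu{\mu+\nu+1/2-\gamma}}+(\varepsilon\delta)^{\frac\mu{\mu+\nu+1/2}}, \tag{16}$$
with constants independent of $\delta$, $\varepsilon$ and $m$.

For the upper bound, subtract the mean of the last block from all data and apply spectral cut-off after $p$ terms. This removes $g_0$. Under any $D\in\mathcal D$ the subtracted mean has variance at most $2\delta^2$. Up to terms that vanish as $m\to\infty$,
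$$F_{\varepsilon,t}\lesssim p^{-2\mu}+\delta^2p^{2\nu-2\gamma}(p+t)+\varepsilon^2\delta^2p^{2\nu+1}.$$
The balancing $p$ is at least of order $\delta^{-1/(\mu+\nu+1/2)}$, so $t$ is negligible.

For the lower bound take $V=2^{-n}Q_n$, $D=\delta^2Q_n$ and $S=0$ in (7), and condition in addition on $g_0$. The coordinates become independent, and
$$R(\varepsilon,0)^2\gtrsim\min\big\{2^{-2n\mu},\ \delta^22^{n(2\nu+1)}(2^{-2n\gamma}+\varepsilon^2)\big\}.$$
Optimizing over $p$ and $n$ gives (16).

### 3.1 Discussion

- If $\mu$ is known, the scheme (11) attains the rate (16) for all $\varepsilon\in[0,1]$ at once, without a logarithm. It has the faster whitened rate when $\widetilde K$ is right, and the trace-only rate $\delta^{\mu/(\mu+\nu+1/2)}$ when only (3) holds.
- Suppose a method attains the trace-only rate over $\mathcal T$ for some $\mu'>\mu$. By Corollary 2.5(b) it cannot beat $\delta^{\mu/(\mu+\nu+1/2)}$ at smoothness $\mu$, even when $\widetilde K$ is exact. The loss is a power of $\delta$.
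- In the first example, keeping the optimal accuracy under $\widetilde K$ multiplies the error over $\mathcal T$ by a factor of order $\sqrt{\ln(1/\gamma)}$. For linear methods the factor is at least of order $1/\gamma$. This includes (2) with a fixed $\alpha$ and any fixed inflation of $\widetilde K$.

The results concern Hilbert norm error and ellipsoids, and the shape $\mathcal D$ must be specified in advance. The constants have not been optimized, and we have not tested the scheme numerically.

## References

Lemma 2.1(c) is the observation behind the confidence interval for a normal mean from a single measurement [AR63].

[AKS25] Armstrong, T., Kline, P., and Sun, L., *Adapting to misspecification*, Econometrica **93** (2025).

[AR63] Abbott, J., and Rosenblatt, J., *Two stage estimation with one observation on the first stage*, Ann. Inst. Statist. Math. **14** (1963), 229–235.

[Bak84] Bakushinskii, A., *Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion*, USSR Comput. Math. Math. Phys. **24** (1984), 181–182.

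[Bic84] Bickel, P., *Parametric robustness: small biases can be worthwhile*, Ann. Statist. **12** (1984), 864–879.

[BL96] Brown, L., and Low, M., *A constrained risk inequality with applications to nonparametric functional estimation*, Ann. Statist. **24** (1996), 2524–2535.

[BLM13] Boucheron, S., Lugosi, G., and Massart, P., *Concentration Inequalities*, Oxford University Press, 2013.

[BP05] Bauer, F., and Pereverzev, S., *An utilization of a rough approximation of a noise covariance within the framework of multi-parameter regularization*, Preprint 2005-38, Institut für Numerische und Angewandte Mathematik, Göttingen, 2005.

[BR08] Bauer, F., and Reiß, M., *Regularization independent of the noise level: an analysis of quasi-optimality*, Inverse Problems **24** (2008), 055009.

[CL05] Cai, T., and Low, M., *On adaptive estimation of linear functionals*, Ann. Statist. **33** (2005), 2311–2343.

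[EM71] Efron, B., and Morris, C., *Limiting the risk of Bayes and empirical Bayes estimators, Part I*, J. Amer. Statist. Assoc. **66** (1971), 807–815.

[HL52] Hodges, J., and Lehmann, E., *The use of previous experience in reaching statistical decisions*, Ann. Math. Statist. **23** (1952), 396–407.

[Jah22] Jahn, T., *Noise level free regularisation of general linear inverse problems under unconstrained white noise*, arXiv:2207.05997.

[JN18] Juditsky, A., and Nemirovski, A., *Near-optimality of linear recovery from indirect observations*, Math. Stat. Learn. **1** (2018); arXiv:1704.00835.

[Lep90] Lepskii, O., *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl. **35** (1990), 454–466.

[LW23] Li, H., and Werner, F., *Adaptive minimax optimality in statistical inverse problems via SOLIT – Sharp Optimal Lepskii-Inspired Tuning*, arXiv:2304.10356.

[PP02] Pail, R., and Plank, G., *Assessment of three numerical solution strategies for gravity field recovery from GOCE satellite gravity gradiometry implemented on a parallel platform*, J. Geod. **76** (2002), 462–474.

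[PWX24] Pathak, R., Wainwright, M., and Xiao, L., *Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints*, Ann. Statist. **52** (2024).

[Sio58] Sion, M., *On general minimax theorems*, Pacific J. Math. **8** (1958), 171–176.

The comparison of an efficient estimator with a robust one, as in Theorem 2.7, is the principle of the specification test of Hausman, J., *Specification tests in econometrics*, Econometrica **46** (1978), 1251–1271.
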